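\documentclass[letterpaper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{definition}[equation]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\title{On the Recoverability of Erasure Patterns \\ in Non-Linear Grid Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let the symbols of a possibly non-linear code fill an $m\times n$ grid, so that any $k$ symbols of a column determine that column and any $\ell$ symbols of a row determine that row, where $2\le k<m$ and $2\le \ell<n$. The dimension is then at most $k\ell$. We determine which erasure patterns can be corrected by such codes, over arbitrary alphabets, when the dimension is within a constant $\eps(m,n)>0$ of $k\ell$. A single code, whose symbols are matrices, corrects all of these patterns. Together with a known algorithm for partially commuting variables, this gives a deterministic polynomial-time test for correctability. When $m-k\ge3$, $n-\ell\ge2$, $k\ge23$ and $\ell\ge15$, some correctable patterns are corrected by no linear grid code of dimension $k\ell$.
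\end{abstract}

\section{Introduction}

A code has locality when a lost symbol can be rebuilt from a small part of the codeword. The structure of the best such codes was first worked out under the assumption of linearity~\cite{GHSY}. Forbes and Yekhanin~\cite{FY} showed that those structure theorems survive when the assumption is dropped. In their setting the local groups turn out to be disjoint. The basic setting in which local groups overlap is the grid of~\cite{GHK}. Here the symbols fill an $m\times n$ array, each column can repair any $a=m-k$ of its own symbols, and each row can repair any $b=n-\ell$. A code $\cC$ of this kind over an alphabet of size $q$ satisfies
\begin{equation}\label{eq:dim}
\log_q|\cC|\le k\ell .
\end{equation}
We call it \emph{optimal} when equality holds. The central question about grids is which erasure patterns an optimal code can correct.

For linear codes this question has a long history. It was answered for $a=1$ in~\cite{GHK}, and the general answer conjectured there was refuted in~\cite{HPYW}. In large characteristic the question is equivalent to bipartite rigidity, and descriptions are known for $a=b=2$ and for $k\le3$~\cite{Ber,BDGGL}. See~\cite{BG} for a survey. Tyomkyn showed that a generic tensor product is the best among all linear representations~\cite{Tyo1}, but not among abstract matroids~\cite{Tyo2}. Non-linear codes are covered by neither statement. In particular, we know of no earlier result that decides whether a ``maximally recoverable'' linear code remains maximal when all codes may compete.

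In this paper we settle the question for arbitrary codes, for all $2\le k<m$ and $2\le\ell<n$. We associate with each set $S$ of cells an integer $\rho(S)$, its \emph{block rank}, and prove the following.
\begin{enumerate}
\item Up to an error that vanishes with $\eps$, the cells in $S$ carry at most $\rho(S)$ symbols of information in any grid code of dimension at least $k\ell-\eps$. The error does not depend on the alphabet (Theorem~\ref{thm:main}).
\item One optimal code attains $\rho(S)$ for every $S$, and $\rho$ is computable in deterministic polynomial time (Theorem~\ref{thm:code}). This code corrects every pattern that any grid code of dimension at least $k\ell-\eps(m,n)$ corrects (Corollary~\ref{cor:mr}).
\item For $a\ge3$, $b\ge2$, $k\ge23$ and $\ell\ge15$, no optimal linear code has this property (Theorem~\ref{thm:linear}). The basic example is a pattern of $97$ erasures in a $26\times17$ grid.
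\end{enumerate}
The extremal code is linear over a prime field, and its symbols are matrices over that field. So, for the set of correctable patterns, the whole advantage of non-linearity is that coefficients need not commute. In the language of matroids, $\rho$ is the freest tensor product of two uniform matroids among all limits of entropy functions. The first item is the main result. The second is an application of known work on non-commutative rank~\cite{IQS,ACM}. Our $\eps$ comes from compactness, and we give no explicit value for it.

The main obstacle is that a nearly optimal code comes with no algebra. Its repair rules may be defined on only a $q^{-\eps}$ fraction of their inputs, and may differ from row to row. We first use an extremal argument to convert the ability to correct a pattern into an entropy inequality for a single row. Next we show that the overlap of rows and columns lets us build random variables that behave like integer linear combinations of independent rows. Finally, an interpolation argument, applied twice, replaces the column code and then the row code by linear ones, with no loss of information in the limit.

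\section{Preliminaries}

This section sets up notation and defines grid codes and block rank.

\subsection{Notation}

We fix integers $2\le k<m$ and $2\le\ell<n$, and put $a=m-k$ and $b=n-\ell$. We write $[n]=\{1,\ldots,n\}$, and $c|_S$ for the restriction of an array or vector $c$ to a set $S$ of positions. For $S\subseteq[m]\times[n]$ we let $S_i=\{j:(i,j)\in S\}$ and $S^j=\{i:(i,j)\in S\}$. Random variables take finitely many values. Entropy $H$ and mutual information $I$ are measured in base $q$.

A \emph{polymatroid} is a monotone submodular function $h$ on the finite subsets of a set, with $h(\emptyset)=0$. We put $h(A\mid B)=h(A\cup B)-h(B)$. We say that $B$ \emph{determines} $A$ if $h(A\mid B)=0$, and that $A$ and $B$ are \emph{independent} if $h(A\mid B)=h(A)$. If each of $A$ and $B$ determines $Z$, then submodularity gives
\begin{equation}\label{eq:common}
h(Z)\le h(A)+h(B)-h(A\cup B).
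\end{equation}

\subsection{Definitions}

\begin{definition}
Let $|\Sigma|=q\ge2$. A set $\cC\subseteq\Sigma^{m\times n}$ is a \textbf{grid code} if every column of a codeword is determined by any $k$ of its symbols, and every row by any $\ell$ of its symbols. Its \textbf{dimension} is $\log_q|\cC|$. It \textbf{corrects} $E\subseteq[m]\times[n]$ if a codeword is determined by its symbols outside $E$. It is \textbf{linear} if $\Sigma$ is a field and $\cC$ is a subspace over $\Sigma$.
\end{definition}

Any $k\times\ell$ subgrid determines the codeword, which proves~\eqref{eq:dim}. Our upper bound uses only entropies, and it allows the repair rules to be approximate.

\begin{definition}
A random $m\times n$ array $c$ is an \textbf{$\eps$-grid} if
\begin{enumerate}
\item every cell has entropy at most $1$, and $H(c)\ge k\ell-\eps$;
\item every column has entropy at most $\eps$ given any $k$ of its cells;
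\item every row has entropy at most $\eps$ given any $\ell$ of its cells.
\end{enumerate}
Here the base $q$ of the logarithm may be any real number greater than $1$.
\end{definition}

A uniformly random codeword of a grid code of dimension at least $k\ell-\eps$ is an $\eps$-grid.

\begin{definition}
For $d,e\ge1$, let $r_{d,e}(S)$ be the maximum of
\[\dim\sum_{(i,j)\in S}U_i\otimes V_j\]
over subspaces $U_1,\ldots,U_m\subseteq\Q^{kd}$ of dimension at most $d$ and $V_1,\ldots,V_n\subseteq\Q^{\ell e}$ of dimension at most $e$. The \textbf{block rank} of $S$ is $\rho(S)=\sup_{d,e}r_{d,e}(S)/(de)$.
\end{definition}

The function $r_{1,1}$ is the generic tensor rank that governs linear codes.

\section{A Code Attaining the Block Rank}

In this section we show that the supremum defining $\rho$ is attained by a code and can be computed. We need two published results. The first is the regularity lemma of Ivanyos, Qiao and Subrahmanyam.

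\begin{lemma}[\cite{IQS}]\label{lem:iqs}
Let $T_1,\ldots,T_s$ be rational matrices of the same size. The maximum rank of $\sum_t X_t\otimes T_t$ over $X_1,\ldots,X_s\in\Q^{d\times d}$ is divisible by $d$.
\end{lemma}

The second is the algorithm of Arvind, Chatterjee and Mukhopadhyay. They state it in terms of invertibility over the universal skew field of fractions of $\Q\langle x\rangle\otimes\Q\langle y\rangle$, which is equivalent to the condition below by~\cite{KVV}.

\begin{lemma}[\cite{ACM}]\label{lem:acm}
Let $T$ be a square matrix whose entries are rational polynomials of degree at most one in two groups of variables, $(x_s)$ and $(y_t)$. One can decide in deterministic polynomial time whether $T$ becomes invertible under some substitution $x_s\mapsto X_s\otimes I_e$, $y_t\mapsto I_d\otimes Y_t$, with $d,e\ge1$, $X_s\in\Q^{d\times d}$ and $Y_t\in\Q^{e\times e}$.
\end{lemma}

The use of coprime block sizes in the next proof also follows~\cite{ACM}.

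\begin{theorem}\label{thm:code}
The block rank has the following properties.
\begin{enumerate}
\item For all large $d$, and all primes $p$ large in terms of $d$, there is an optimal grid code $\cC^*$ over the alphabet $\F_p^{d\times(d+1)}$ whose uniform codeword $c$ satisfies $H(c|_S)=\rho(S)$ for every $S$.
\item $\rho$ is integer-valued, and is the rank function of a matroid.
\item Given $m,n,k,\ell$ and $S$, one can compute $\rho(S)$ deterministically in time polynomial in $mn$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $U_i$ as the row space of $X_i=(X_{i1}\cdots X_{ik})$, with $d\times d$ blocks, and $V_j$ as the row space of $Y_j=(Y_{j1}\cdots Y_{j\ell})$, with $e\times e$ blocks. Then $r_{d,e}(S)$ is the maximum rank of the matrix $T_S(X,Y)$ that has the block $X_{i\alpha}\otimes Y_{j\beta}$ in row $(i,j)\in S$ and column $(\alpha,\beta)\in[k]\times[\ell]$.

\underline{(1) and (2):} Fixing a maximizing $Y$ and applying Lemma~\ref{lem:iqs} shows that $d$ divides $r_{d,e}(S)$. By symmetry so does $e$. Block diagonal matrices give
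\[r_{d,e}(S)\ge\lfloor d/d_0\rfloor\lfloor e/e_0\rfloor\, r_{d_0,e_0}(S).\]
Hence $r_{d,d+1}(S)/(d(d+1))$ is a sequence of integers converging to $\rho(S)$, and it equals $\rho(S)$ for all large $d$. Fix such a $d$ that works for all $S$, and let $e=d+1$. Each maximum rank is attained on a non-empty Zariski-open set, so one integer choice of $X,Y$ attains all of them. The ranks are unchanged modulo a large prime $p$. Define
\[\cC^*=\bigl\{(X_iMY_j^{\top})_{i\in[m],j\in[n]}:M\in\F_p^{kd\times\ell e}\bigr\}.\]
The map from $M$ to the cells in $S$ has matrix $T_S(X,Y)$, so $H(c|_S)=\rho(S)$. Directly from the definition, $\rho(I\times J)=\min(|I|,k)\min(|J|,\ell)$. Thus $\cC^*$ is an optimal grid code. An integer-valued entropy function that is at most $1$ on single cells is a matroid rank function.

\underline{(3):} It suffices to decide whether $\rho(S)=k\ell$. This is an independence test for the dual matroid, and the greedy algorithm then gives all ranks. As a symbolic matrix, $T_S=PQ$, where the non-zero entries are $P_{(i,j),(\alpha,j)}=x_{i\alpha}$ and $Q_{(\alpha,j),(\alpha,\beta)}=y_{j\beta}$. Let $P',Q'$ be the transposes of $P,Q$, written in fresh variables from the first and second group respectively. The system
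\[z_1=Qz_0,\qquad z_2=Pz_1,\qquad z_3=P'z_2,\qquad Q'z_3=0\]
is square, and a substitution makes it invertible exactly when it makes $Q'P'PQ$ invertible. In that case $T_S$ has full column rank. Conversely, if $T_S(X,Y)$ has full column rank, then substituting transposes for the fresh variables gives the invertible rational matrix $T_S^{\top}T_S$. Now apply Lemma~\ref{lem:acm}.
\end{proof}

\section{Recoverability Upper Bounds}

We now show that no code of nearly optimal dimension does better than $\cC^*$.

\begin{theorem}\label{thm:main}
Let $2\le k<m$ and $2\le\ell<n$. For every $\eta>0$ there is an $\eps>0$, depending only on $m,n,\eta$, such that every $\eps$-grid $c$ satisfies
\[H(c|_S)\le\rho(S)+\eta\qquad\text{for all }S\subseteq[m]\times[n].\]
\end{theorem}

For the proof, fix $S$ and a sequence of $\eps$-grids $c$ with $\eps\to0$, along which $H(c\mid c|_S)$ tends to some $\delta\ge0$. The alphabets may vary along the sequence. Since $H(c)\to k\ell$ and there are finitely many $S$, it is enough to prove that
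\begin{equation}\label{eq:goal}
\rho(S)\ge k\ell-\delta.
\end{equation}
We pass to subsequences freely, and write $\approx$ when a difference tends to zero.

Every $k\times\ell$ subgrid determines $c$ up to entropy $O(\eps)$, and each of its cells has entropy at most $1$. So any $t$ of its cells have entropy $\approx t$. It follows that
\begin{equation}\label{eq:rect}
H(c|_{I\times J})\approx\min(|I|,k)\min(|J|,\ell).
\end{equation}
In particular, any $k$ rows are asymptotically independent.

The first lemma says that one row satisfies an inequality of Brascamp--Lieb type, whatever side information is given. Its proof adapts the device of taking independent copies of an extremizer, as used by Geng and Nair~\cite{GN}.

\begin{lemma}\label{lem:row}
Along a subsequence, every row $x$ of $c$ and every random variable $W$ jointly distributed with $x$ satisfy
\[k\,H(x\mid W)\le\delta+\sum_{i=1}^mH(x|_{S_i}\mid W)+o(1),\]
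where the $o(1)$ is uniform in $W$.
\end{lemma}
\begin{proof}
Let $x_1,\ldots,x_m$ be the rows. Call the function $p(T)=H(x|_T\mid W)$, for $T\subseteq[n]$, the \emph{profile} of $x$ given $W$, and put $\Phi(p)=k\,p([n])-\sum_ip(S_i)$. Let $\cP_r$ be the closure of the set of all profiles of $x_r$. A profile depends only on the joint law of $x_r$ and $W$, so we may always draw $W$ from $x_r$ using fresh randomness.

We first compare two rows $r\ne r'$. Draw $W$ from $x_r$, and let $Z$ consist of $k-1$ rows other than these two. Then $I(x_r,W;Z)=I(x_r;Z)\approx0$. Given $Z$, the two rows determine each other cell by cell, up to $O(\eps)$. Therefore
\[H(x_{r'}|_T\mid W,Z)\approx H(x_r|_T\mid W,Z)\approx H(x_r|_T\mid W),\]
uniformly in $W$. So the Hausdorff distance between $\cP_r$ and $\cP_{r'}$ tends to zero. These sets lie in a fixed cube, so along a subsequence they all converge to one compact set $\cP$. We must show that $\Phi\le\delta$ on $\cP$.

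Choose $p\in\cP$ to maximize $\Phi$ and, subject to this, to maximize $p([n])$. For each $t\in[k]$, draw $W_t$ from $x_t$ with fresh randomness so that the profile tends to $p$. Let $W=(W_1,\ldots,W_k)$. The pairs $(x_t,W_t)$ are asymptotically independent, so
\begin{equation}\label{eq:kp}
H(c|_{I\times T}\mid W)\approx k\,p(T)
\end{equation}
for $I=[k]$ and all $T$. As any $k$ cells of a column determine it, \eqref{eq:kp} holds for every set $I$ of $k$ rows.

Take distinct rows $i_1,\ldots,i_k$. Let $p_t\in\cP$ be the limiting profile of $x_{i_t}$ given $(W,x_{i_1},\ldots,x_{i_{t-1}})$. The chain rule and~\eqref{eq:kp} give $\sum_tp_t(T)\le k\,p(T)$, with equality for $T=[n]$. Hence $\sum_t\Phi(p_t)\ge k\Phi(p)$, and every $p_t$ maximizes $\Phi$. By the choice of $p$ we get $p_t([n])\le p([n])$ for all $t$, and so equality holds for all $t$. The case $t=1$ shows that $H(x_i\mid W)\approx p([n])$ for every row $i$.

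By~\eqref{eq:kp}, any $k$ rows are therefore asymptotically independent given $W$. Consequently $\sum_{i\in I}H(x_i|_T\mid W)\approx k\,p(T)$ whenever $|I|=k$. Since $m>k$, comparing sets $I$ that differ in one row gives $H(x_i|_T\mid W)\approx p(T)$ for all $i$ and $T$. Finally,
\[H(c\mid W)\le H(c\mid c|_S)+\sum_iH(x_i|_{S_i}\mid W).\]
In the limit this reads $\Phi(p)\le\delta$.
\end{proof}

The next lemma produces sums of rows. One should think of $\sigma_{A,j}$ as coordinate $j$ of the sum of those rows, out of many independent ones, that are indexed by $A$. B\'erczi et al.~\cite{BGILPS} observed that a tensor product structure exposes the information common to two sets of variables, and we use this idea to define $\sigma_{A,j}$. Conditionally independent copies, which we use to isolate that information, are a standard tool for non-Shannon inequalities~\cite{ZY,MMRV}.

\begin{lemma}\label{lem:sums}
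For every finite set $R$ there is a polymatroid $h$ on symbols $\sigma_{A,j}$, with $A\subseteq R$ and $j\in[n]$, that has the following properties. Write $\sigma_{A,T}=\{\sigma_{A,j}:j\in T\}$ and $\sigma_A=\sigma_{A,[n]}$.
\begin{enumerate}
\item $h(\sigma_\emptyset)=0$, $h(\sigma_{A,j})\le1$, $h(\sigma_A)\le\ell$, and $h\bigl(\bigcup_{r\in R}\sigma_{\{r\}}\bigr)=|R|\ell$.
\item If $A$ and $B$ are disjoint, then any two of $\sigma_{A,j}$, $\sigma_{B,j}$, $\sigma_{A\cup B,j}$ determine the third.
\item $k\,h(\sigma_A\mid W)\le\delta+\sum_ih(\sigma_{A,S_i}\mid W)$ for every $A$ and every set $W$ of symbols.
\end{enumerate}
\end{lemma}
\begin{proof}
We first build a tall grid. Suppose $y$ is an $o(1)$-grid with $(m,k)$ replaced by $(N+1,N)$, and each row of $y$ is distributed as some row of $c$. The first $k+1$ rows of $c$ are an example. Take two copies of $y$ that share their last row and are independent given that row, and then delete the shared row. In each column, any $2N-1$ of the $2N$ remaining cells include $N$ cells from one copy. These determine the deleted cell, and then the other copy determines the missing cell. The total entropy is $\approx(2N-1)\ell$. So we have replaced $N$ by $2N-1$. As $k\ge2$, repeating this makes $N$ as large as we wish. Index the rows of $y$ by a set $R^+$ that contains $R$, a further element $0$, and at least one more. Note that~\eqref{eq:rect} holds for $y$, with $N$ in place of $k$.

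Let $A$ be a non-empty proper subset of $R^+$, with complement $\bar A$, and let $j\in[n]$. Since $2\le\ell<n$, we can choose two columns $j',j''$ and a set $J$ of $\ell-2$ further columns, all different from $j$. Put
\[X=y|_{R^+\times\{j\}},\qquad \tau=\bigl(y|_{A\times\{j'\}},\ y|_{\bar A\times\{j''\}},\ y|_{R^+\times J}\bigr).\]
Draw $\sigma_{A,j}$ from $X$, with fresh randomness, according to the conditional law of $\tau$ given $X$. Let $\sigma_{\emptyset,j}$ be constant. For a set $Z$ consisting of such variables and of cells of $y$, define
\[h(Z)=\lim I(y;Z).\]
The members of $Z$ are independent given $y$, so $I(y;Z)$ equals $H(Z)$ minus an additive function of $Z$. It is also monotone. Hence $h$ is a polymatroid. If $Z$ consists of cells of $y$, then $h(Z\mid W)=\lim H(Z\mid W)$.

We claim that
\begin{equation}\label{eq:sigma}
h(\sigma_{A,j})=1,\quad\text{and each of $X|_A$ and $X|_{\bar A}$ determines $\sigma_{A,j}$.}
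\end{equation}
Any $\ell$ columns of $y$ are asymptotically independent, so $H(\tau)\approx|A|+|\bar A|+(\ell-2)N=(\ell-1)N+1$. The pair $(X,\tau)$ contains $\ell$ cells of every row, so $H(X,\tau)\approx\ell N$. As $H(X)\approx N$, we get $I(X;\tau)\approx1$. The pair $(X|_A,\tau)$ lies within the rows in $A$ and the $\ell-1$ columns in $J\cup\{j''\}$. Thus
\[H(X|_A,\tau)\le|A|\ell+(N-|A|)(\ell-1)+o(1)=|A|+(\ell-1)N+o(1),\]
which gives $I(X|_A;\tau)\ge1-o(1)$. The same holds for $\bar A$. Now~\eqref{eq:sigma} follows from $I(y;\sigma_{A,j})=I(X;\tau)$ and $I(y;\sigma_{A,j}\mid X|_A)=I(X;\tau)-I(X|_A;\tau)$.

We prove the upper bounds in (1), and (2), for all proper subsets of $R^+$. Write $y_A$ for the set of cells in the rows $A$.

\underline{(1):} Each of $y_A$ and $y_{\bar A}$ determines $\sigma_A$, so~\eqref{eq:common} gives $h(\sigma_A)\le|A|\ell+|\bar A|\ell-N\ell=\ell$. By~\eqref{eq:sigma}, the variable $\sigma_{\{r\},j}$ and the cell $(r,j)$ determine each other. This gives the last equality.

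\underline{(2):} We may assume that $A$, $B$ and $G=R^+\setminus(A\cup B)$ are non-empty. Let $Z$ be the set of the three variables. They are determined by $X|_A$, $X|_B$ and $X|_G$ respectively, and these three sets are pairwise independent. So any two members of $Z$ have rank $2$. Each of $X|_{A\cup B}$ and $X|_{A\cup G}$ determines $Z\cup X|_A$. By~\eqref{eq:common},
\[h(Z\cup X|_A)\le(|A|+|B|)+(|A|+|G|)-N=|A|+1.\]
Likewise $h(Z\cup X|_B)\le|B|+1$. One more use of~\eqref{eq:common} gives $h(Z)\le2$, as required.

\underline{(3):} Here $A\subseteq R$, and $y_R$ determines both $W$ and $\sigma_A$. By (2),
\[h(\sigma_{A\cup\{0\}}\mid y_R)=h(y_{\{0\}}\mid y_R)=\ell,\]
so by (1) the set $\sigma_{A\cup\{0\}}$ is independent of $y_R$. Let $W'=W\cup\sigma_{A\cup\{0\}}$. Using this independence and then (2), we get for every $T$ that
\[h(\sigma_{A,T}\mid W)=h(\sigma_{A,T}\mid W')=\lim H(y|_{\{0\}\times T}\mid W').\]
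Row $0$ of $y$ is distributed as a row of $c$, so Lemma~\ref{lem:row} applies.
\end{proof}

Subset sums are not yet enough, as we will need arbitrary integer coefficients. We obtain them by conditioning on certain sums, so that many rows act as copies of one row or of its negative.

\begin{definition}
A \textbf{linear family of rank $w$} on $\Z^D\times J$, with $J$ finite, is a polymatroid $f$ such that
\begin{enumerate}
\item $\Lambda\times\{j\}$ determines $(\lambda,j)$ whenever $\lambda$ lies in the group generated by the finite set $\Lambda$;
\item $f(\{\lambda\}\times J)\le w$ for all $\lambda$, and $f(\Lambda_0\times J)=Dw$ for the standard basis $\Lambda_0$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:family}
For every $D$ there is a linear family $f$ of rank $\ell$ on $\Z^D\times[n]$ that is at most $1$ on single elements and satisfies, for all $\lambda$ and all finite $W$,
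\[k\,f(\{\lambda\}\times[n]\mid W)\le\delta+\sum_{i=1}^mf(\{\lambda\}\times S_i\mid W).\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:sums} with $R=[D]\times\{+,-\}\times[L]$. The \emph{value} of $A\subseteq R$ is the vector in $\Z^D$ whose $t$-th coordinate is the number of elements $(t,+,\cdot)$ in $A$ minus the number of elements $(t,-,\cdot)$. Call $P^t_{ss'}=\{(t,+,s),(t,-,s')\}$ a \emph{cancelling pair}. Let $K$ be the union of the sets $\sigma_P$ over all cancelling pairs $P$. We work in the polymatroid $h(\cdot\mid K)$.

Suppose $A$ and $A'$ have the same value. We claim that $\sigma_{A,j}$ and $\sigma_{A',j}$ determine each other. By Lemma~\ref{lem:sums}(2), this holds when the two sets differ by a cancelling pair. So we may assume that neither contains such a pair. We can then exchange any element for an unused one with the same $t$ and the same sign: add the new element together with an element of the opposite sign, and then remove that opposite element together with the old one. Such exchanges turn $A$ into $A'$.

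For $\lambda\in[-L,L]^D$, identify $(\lambda,j)$ with $\sigma_{A,j}$ for any $A$ of value $\lambda$, and let $f_L$ be the resulting polymatroid. The element $(0,j)$ has rank zero. Vectors $\lambda,\mu\in[-L/2,L/2]^D$ are the values of two disjoint sets, so any two of $(\lambda,j)$, $(\mu,j)$, $(\lambda+\mu,j)$ determine the third. The upper bounds and the displayed inequality are inherited from Lemma~\ref{lem:sums}.

It remains to compute the rank of the standard basis. For $s,s'\ne1$ we have $P^t_{s1}\sqcup P^t_{1s'}=P^t_{11}\sqcup P^t_{ss'}$. So $K$ is determined by the $D(2L-1)$ pairs with $s=1$ or $s'=1$, and $h(K)\le D(2L-1)\ell$. On the other hand, $K$ and the sets $\sigma_{\{(t,+,1)\}}$ determine every $\sigma_{\{r\}}$, and these have total rank $2DL\ell$. Hence $f_L(\Lambda_0\times[n])\ge D\ell$, and equality follows by subadditivity.

Let $f$ be a pointwise limit of the $f_L$ along a subsequence $L\to\infty$. In $f$, the set of $\lambda$ for which $(\lambda,j)$ is determined by a given set contains $0$ and is closed under subtraction. So $f$ is a linear family.
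\end{proof}

The last lemma trades complete rows for partial rows, at the exchange rate given by an inequality of the above form. For subspaces it is a form of the min--max theorem for non-commutative rank~\cite{FR}. We need it for polymatroids, and we prove it by an interpolation in the style of the area theorem for erasure channels~\cite{MMU}.

\begin{lemma}\label{lem:trade}
Let $D=\kappa d$ for positive integers $\kappa,d$, and let $f$ be a linear family of rank $w$ on $\Z^D\times J$. Suppose $T_1,\ldots,T_s\subseteq J$ and $\gamma\ge0$ satisfy
\[\kappa\,f(\{\lambda\}\times J\mid W)\le\gamma+\sum_{t=1}^sf(\{\lambda\}\times T_t\mid W)\]
for all $\lambda$ and all finite $W$. Then there are sets $\Lambda_1,\ldots,\Lambda_s\subseteq\Z^D$, each of size at most $d$, with
\[f\Bigl(\bigcup_t\Lambda_t\times T_t\Bigr)\ge d(\kappa w-\gamma-w\theta),\]
where $\theta=\theta(\kappa,s,d)\ge0$ tends to zero as $d\to\infty$.
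\end{lemma}
\begin{proof}
For $u\in[0,d]$ define a random set $W_u$ as follows. For each $t$, draw a Poisson number of vectors $\lambda$ with mean $u$, and include the sets $\{\lambda\}\times T_t$. Also draw a Poisson number of vectors $\lambda$ with mean $\kappa(d-u)$, and include the sets $\{\lambda\}\times J$. All choices are independent, and all vectors are uniform in $\{0,1\}^D$. Put $F(u)=\mathbb{E}f(W_u)$.

If $g$ is bounded and $\nu$ is Poisson, the derivative of $\mathbb{E}g(\nu)$ with respect to the mean is $\mathbb{E}[g(\nu+1)-g(\nu)]$. Since $f\le Dw$, for a fresh uniform $\lambda$ we obtain
\[F'(u)=\mathbb{E}\Bigl[\sum_tf(\{\lambda\}\times T_t\mid W_u)-\kappa\,f(\{\lambda\}\times J\mid W_u)\Bigr]\ge-\gamma.\]
Thus $F(d)\ge F(0)-\gamma d$. The set $W_d$ has the required form, except that it may use more than $d$ vectors for some $t$. Discarding the excess costs at most $ws\sqrt d$ in expectation.

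It remains to show that $F(0)\ge w(D-o(D))$. If the vectors drawn for $W_0$ generate $\Z^D$ after adding $g$ more, then $f(W_0)\ge(D-g)w$. The number of vectors drawn falls short of $D$ by at most $\sqrt D$ in expectation. So it suffices to show that the cokernel of a random $D\times D$ zero-one matrix needs $o(D)$ generators in expectation.

The number of generators is the largest corank of the matrix modulo a prime. Fix a prime. A subspace of codimension at least $g$ contains at most a $2^{-g}$ fraction of $\{0,1\}^D$, as it projects injectively onto some $D-g$ coordinates (an observation of Odlyzko). If the corank is at least $g$, then at least $g$ rows lie in the span of the earlier rows, and each such span has codimension at least $g$. This has probability at most $2^{D-g^2}$. Every minor is at most $D!$ in absolute value, so all primes above $D!$ give the same rank. For $g=\lceil D^{2/3}\rceil$, a union bound over at most $D!+1$ cases shows that the cokernel needs $g$ or more generators with probability $o(1)$. It never needs more than $D$.
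\end{proof}

We can now finish the proof, by applying Lemma~\ref{lem:trade} once in each direction of the grid.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $D=kd$, and take $f$ from Lemma~\ref{lem:family}. Lemma~\ref{lem:trade} gives sets $\Lambda_1,\ldots,\Lambda_m\subseteq\Z^D$ of size at most $d$ with
\[f\Bigl(\bigcup_i\Lambda_i\times S_i\Bigr)\ge\ell D-\gamma,\qquad\text{where }\gamma=d\bigl(\delta+\ell\,\theta(k,m,d)\bigr).\]
Let $U_i\subseteq\Q^D$ be the span of $\Lambda_i$, and let $A_j=\sum_{i\in S^j}U_i$.

Consider any subspace $B\subseteq\Q^D$. The lattice $B\cap\Z^D$ has a basis $\Gamma$ of size $\dim B$, and $\Z^D/(B\cap\Z^D)$ is free. In this quotient, $\bigcup_{i\in S^j}\Lambda_i$ generates a free group of rank $\dim((A_j+B)/B)$. Lift a basis of that group to a set $\Gamma_j\subseteq\Z^D$. Then $\Gamma\times[n]$ and the sets $\Gamma_j\times\{j\}$ together determine $\bigcup_i\Lambda_i\times S_i$. Therefore
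\begin{equation}\label{eq:B}
\ell D-\gamma\le\ell\dim B+\sum_{j=1}^n\dim\bigl((A_j+B)/B\bigr)\qquad\text{for all }B.
\end{equation}

This statement involves only rational subspaces. Put $U_0=\Q^D$ and $J=\{0,1,\ldots,m\}$. For finite $Z\subseteq\Z^{\ell e}\times J$ define
\[f'(Z)=\dim\sum_{(\mu,i)\in Z}U_i\otimes\mu.\]
This is a linear family of rank $D$. Given $\mu\ne0$ and a finite set $W$, let $B$ be the space of those $v\in\Q^D$ for which $v\otimes\mu$ lies in the span defined by $W$. Then
\[f'(\{\mu\}\times J\mid W)=D-\dim B,\qquad f'(\{\mu\}\times S^j\mid W)=\dim\bigl((A_j+B)/B\bigr).\]
So~\eqref{eq:B} is the hypothesis of Lemma~\ref{lem:trade} for $f'$, with $\kappa=\ell$ and the sets $S^1,\ldots,S^n$. For $\mu=0$ that hypothesis is trivial. The lemma yields $n$ sets of at most $e$ vectors each, whose spans $V_j\subseteq\Q^{\ell e}$ satisfy
\[\dim\sum_{(i,j)\in S}U_i\otimes V_j\ge e\bigl(\ell D-\gamma-D\,\theta(\ell,n,e)\bigr).\]
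Dividing by $de$ gives $\rho(S)\ge k\ell-\delta-\ell\,\theta(k,m,d)-k\,\theta(\ell,n,e)$. Letting $d$ and $e$ grow proves~\eqref{eq:goal}.
\end{proof}

As $\rho$ takes integer values, the approximate bound gives an exact description of the correctable patterns.

\begin{corollary}\label{cor:mr}
Let $2\le k<m$ and $2\le\ell<n$. There is an $\eps=\eps(m,n)>0$ such that the following are equivalent for every pattern $E$, with complement $S$.
\begin{enumerate}
\item Some grid code of dimension at least $k\ell-\eps$, over some alphabet, corrects $E$.
\item $\rho(S)=k\ell$.
\item The optimal code $\cC^*$ corrects $E$.
\end{enumerate}
These conditions can be tested in deterministic polynomial time.
\end{corollary}
\begin{proof}
Take $\eps\le1/3$ from Theorem~\ref{thm:main} with $\eta=1/3$. If (1) holds, a uniform codeword satisfies $k\ell-1/3\le H(c)=H(c|_S)\le\rho(S)+1/3$. Since $\rho(S)$ is an integer that is at most $k\ell$, this gives (2). The rest follows from Theorem~\ref{thm:code}.
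\end{proof}

\section{Limits of Linear Codes}

We end by showing that $\cC^*$ cannot in general be replaced by a linear code. Our definition lets different rows use different codes, so we first check that linear codes gain nothing from this freedom. This fact is also established in~\cite{Tyo1}.

\begin{lemma}\label{lem:tensor}
After each cell is scaled by a non-zero constant, an optimal linear grid code is the tensor product of two MDS codes.
\end{lemma}
\begin{proof}
Cell $(i,j)$ is a linear form in the cells of $[k]\times[\ell]$. Let $M_{ij}$ be its $k\times\ell$ matrix of coefficients. Any $k$ cells of a column are linearly independent, so each cell is a combination of any $k$ others in its column, with all coefficients non-zero. The same holds for rows, with $\ell$ in place of $k$.

Let $i>k$ and $j>\ell$. For $\beta\le\ell$, the support of $M_{i\beta}$ is exactly column $\beta$, and column $\beta$ of $M_{ij}$ is a non-zero multiple of that column. In the same way, for $\alpha\le k$, row $\alpha$ of $M_{ij}$ is a non-zero multiple of the only non-zero row of $M_{\alpha j}$.

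Scale the cells of $[k]\times[\ell]$ so that all entries of $M_{mn}$ are $1$. Then each $M_{\alpha n}$ has constant rows, and hence so does $M_{in}$. So all columns of $M_{in}$ equal one vector $u_i$. The non-zero column of each $M_{i\beta}$, and therefore each column of $M_{ij}$, is a multiple of $u_i$. Symmetrically, the rows of $M_{\alpha j}$ and $M_{ij}$ are multiples of a vector $v_j$. Taking $u_1,\ldots,u_k$ and $v_1,\ldots,v_\ell$ to be the standard bases, every cell $(i,j)$ of the grid has $M_{ij}$ proportional to $u_iv_j^{\top}$. Any $k$ of the $u_i$ are independent, as are any $\ell$ of the $v_j$.
\end{proof}

The pattern below expresses Pappus's theorem. That this theorem fails for matrix coefficients was used by Simonis and Ashikhmin~\cite{SA} to build a code with no linear counterpart. The task here is to force the configuration using erasures alone.

\begin{theorem}\label{thm:linear}
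Let $a\ge3$, $b\ge2$, $k\ge23$ and $\ell\ge15$. There is a pattern $E$ such that
\begin{enumerate}
\item no optimal linear grid code, over any field, corrects $E$;
\item for every large enough finite field $\F$, some optimal grid code over the alphabet $\F^2$ corrects $E$.
\end{enumerate}
\end{theorem}
\begin{proof}
First let $(m,n,a,b)=(26,17,3,2)$. Five of the rows are named $A,B,P_1,P_2,P_3$. The other $21$ rows form seven triples, called \emph{links}. There is a central link, and a link $(s,t)$ for each ordered pair of distinct $s,t\in[3]$. There are three columns $L_{\{s,t\}}$, twelve columns $M_{st}$ and $N_{st}$, and two spare columns. The pattern $E$ consists of the following $97$ cells:
\begin{itemize}
\item the rows of the central link, in the three columns $L_{\{s,t\}}$;
\item the rows of link $(s,t)$, in the columns $L_{\{s,t\}}$, $M_{st}$ and $N_{st}$;
\item rows $A,P_s$ in column $M_{st}$, and rows $B,P_t$ in column $N_{st}$;
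\item the five named rows, in both spare columns.
\end{itemize}
Consider the code over $\F^d$ defined by
\[\sum_iH_ic_{ij}=0\ \text{ for all }j,\qquad\sum_jg_j\otimes c_{ij}=0\ \text{ for all }i.\]
Here the $H_i$ are $3d\times d$ matrices, any three of which form an invertible matrix, and the $g_j\in\F^2$ are pairwise independent. This is an optimal grid code. By Lemma~\ref{lem:tensor}, every optimal linear grid code has this form with $d=1$, up to scaling. We determine the codewords supported on $E$.

The checks on the named rows only fix their entries in the spare columns. The checks on the spare columns follow from the remaining checks, because any two $g_j$ are independent. So we may ignore both kinds of check.

Each row $i$ of a link has entries $\gamma_jz_i$ in the three columns $j$ of that link. Here $z_i\in\F^d$, and the non-zero scalars $\gamma_j$ give the linear dependency among the three vectors $g_j$. The link thus contributes $\gamma_jw$ to the check of column $j$, where $w=\sum_iH_iz_i$. This $w$ is an arbitrary vector of $\F^{3d}$, and it determines the three $z_i$. Call these vectors $w_0$ for the central link and $w_{st}$ for the others.

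Let $A,B,P_s$ also denote the column spaces of the corresponding $H_i$. The checks on $M_{st}$ and $N_{st}$ can be met exactly when
\[w_{st}\in Z_{st}:=(A+P_s)\cap(B+P_t),\]
and they then fix the entries of the named rows. The check on $L_{\{s,t\}}$ says that $w_0$ is a fixed combination of $w_{st}$ and $w_{ts}$, with non-zero coefficients.

Choose coordinates in which $A=\{(z,0,0)\}$, $B=\{(0,z,0)\}$ and $P_s=\{(x_sz,y_sz,z)\}$, with $z$ ranging over $\F^d$ and
\[(x_1,y_1)=(0,0),\qquad(x_2,y_2)=(1,1),\qquad(x_3,y_3)=(x,y).\]
Here $x,y$ are $d\times d$ matrices. Any three of the five subspaces are independent exactly when $x$, $y$, $x-1$, $y-1$ and $x-y$ are invertible. We have $Z_{st}=\{(x_tz,y_sz,z)\}$. So the sum $Z_{st}+Z_{ts}$ is direct, and it consists of the vectors $(\xi,\eta,\zeta)$ with
\[(x_t-x_s)^{-1}(\xi-x_s\zeta)+(y_t-y_s)^{-1}(\eta-y_s\zeta)=\zeta.\]
The codewords supported on $E$ therefore correspond bijectively to the vectors $w_0=(\xi,\eta,\zeta)$ that satisfy these three equations. With $u=1-x^{-1}$ and $v=1-y^{-1}$, the equations are equivalent to
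\[\zeta=\xi+\eta,\qquad u\xi+v\eta=0,\qquad v^{-1}\xi+u^{-1}\eta=0.\]
The last one says that $\xi=vz$ and $\eta=-uz$ for some $z$. The middle one then becomes $(uv-vu)z=0$. So $E$ is corrected if and only if $uv-vu$ is invertible.

\underline{(1):} For $d=1$ we have $uv-vu=0$.

\underline{(2):} For $d=2$, pick $\alpha\in\F\setminus\{0,1\}$ and take
\[u=\begin{pmatrix}\alpha&1\\0&\alpha\end{pmatrix},\qquad v=\begin{pmatrix}\alpha&0\\1&\alpha\end{pmatrix},\qquad\text{so that}\quad uv-vu=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.\]
The matrices $u$, $v$, $1-u$, $1-v$ and $u-v$ are invertible, so $x=(1-u)^{-1}$ and $y=(1-v)^{-1}$ are admissible. Over a large field, the remaining $H_i$ and the $g_j$ can be chosen in general position.

For larger parameters, first add rows and columns with no erasures, which raises $k$ and $\ell$. Then add fully erased rows and columns, which raises $a$ and $b$. A tensor product corrects the new pattern exactly when the product of the correspondingly punctured and shortened factors corrects $E$. This gives (1). For (2), lengthen the two factors above by appending blocks in general position, first to their parity-check matrices and then to their generator matrices.
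\end{proof}

\end{document}
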